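# Continuous-Time Motion Planning with Global Convergence at the Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot trajectory should be smooth and collision-free at all times, and finding the cheapest such trajectory is a nonconvex problem. Amiri et al. (2026) proved that their method GlobMP, started by exhaustive search over splines with $N$ pieces of degree $d$, approaches the global optimum of a $k$th-derivative cost. Their order of convergence is $k-\frac12$, or at most $1$ when the $k$th derivative is prescribed at the ends. We show that a start which also chooses the knots attains order $d+1$, and that no spline method does better. This holds under their linear stability condition, and hence for almost every feasible safety margin. No constraint qualification is needed. Without stability we obtain their guarantee with order $2k(d+1)/(k+d+1)\ge 4k/3$. The start uses an explicit grid and is found in time polynomial in $N$ when the dimension and degree are fixed. On equal intervals we determine the optimal order at linearly stable margins as well. For minimum-snap planning with degree $9$ and prescribed end snap, the order rises from $1$ to $10$.

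## 1 Introduction

Planners for drones, manipulators and robot teams commonly minimize a squared derivative over piecewise polynomials. Two questions then arise. How many pieces bring the cost within $\varepsilon$ of the best continuous-time motion, and how can such a spline be found?

Existing methods answer these only in part. Semidefinite relaxations certify a spline when they happen to be tight (Graesdal et al., 2026). Lattice and tree searches have global guarantees, but these do not exploit high polynomial degree (Donald et al., 1993; Deshpande and How, 2026). The closest result is Theorem 1 of Amiri et al. (2026). Its rate does not improve with the degree, its grid spacing is not quantified, and its search is exponential in $N$.

We study their problem. For a *margin* $s$ (their $\tilde r$), it reads

$$
\begin{aligned}
\min_{\gamma\in H^k([0,1];\mathbb R^n)}\quad & E(\gamma):=\int_0^1\|\gamma^{(k)}\|^2\,dt &&\text{smoothness}\\
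\text{subject to}\quad & \phi_j(\gamma(t),t)\ge s\quad\text{for all } j,\ t, &&\text{clearance}\\
& \gamma^{(p)}(0)=\gamma_0^{(p)},\ \ \gamma^{(p)}(1)=\gamma_1^{(p)},\quad p\le\min\{\ell,k-1\}. &&\text{boundary}
\end{aligned}\tag{$\mathrm P^s$}
$$

Write $E^\star(s)$ for its value. The nominal problem is $s=0$, and a negative margin is a tolerance. Splines must meet the boundary data through order $\ell$, even if $\ell\ge k$. With $x_a$ the coordinates of robot $a$, each of the finitely many *blocks* $\phi_j$ is one of

$$
\|x_a-c_j(t)\|-r_j,\qquad \tfrac12(\|x_a-x_b\|-r_a-r_b),\qquad \bar r-\|x-\rho(t)\|,\qquad a_j\cdot x-b_j\ \ (\|a_j\|=1).
$$

These describe a moving obstacle, a pair of robots, steering along a reference $\rho$, and a wall. We also allow *corridors*, which are walls imposed only during a closed time interval.

The difficulty is that optimal curves are not smooth. Their derivative of order $2k-1$ can jump at a contact, and higher-order state constraints can produce infinitely many contacts (Robbins, 1980). Placing a knot at every contact is therefore not an option. Our contributions are as follows.

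- **C1.** We prove *global convergence of order $d+1$* at every linearly stable margin, and of order at least $4k/3$ without stability. Both hold for every $\ell$ and include corridors (Theorem 1).
- **C2.** We compute the start, knots included, as a *shortest path* in an explicit graph of size polynomial in $N$ (§2).
- **C3.** On the equal intervals of Amiri et al., with $\ell<k$, we *double the order* at linearly stable margins. This result also covers speed limits (Theorem 3). They left speed limits and corridors open.
- **C4.** We give *matching lower bounds* for the orders at linearly stable margins (§4).

| Order of convergence | $\ell<k$ | $\ell\ge k$ | $k=\ell=4,\ d=9$ |
|---|---|---|---|
| Amiri et al., with or without linear stability | $k-\frac12$ | $\min\{k-\frac12,1\}$ | $1$ |
| Theorem 1(ii), no stability | $\frac{2k(d+1)}{k+d+1}$ | $\frac{2k(d+1)}{k+d+1}$ | $40/7$ |
| Theorem 1(iii), linearly stable (optimal) | $d+1$ | $d+1$ | $10$ |

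## 2 Polynomial formulation and knot search

Fix $d\ge\max\{2k-1,\ell\}$. A *spline* is a $C^{k-1}$ piecewise polynomial of degree at most $d$. The *jet* of a curve at a time is the list of its derivatives of order below $k$.

On $[a,b]$, put $u=(t-a)/(b-a)$. A piece is the Hermite interpolant of its two end jets plus a combination of $u^{k+p}(1-u)^k$, $0\le p\le d-2k$. We call the jets and these coefficients its *parameters*.

For $N\ge5$, set

$$
\tau=N^{-2(d+2)},\qquad \tau_1=\tau^{2k+1},\qquad h=\tau_1^{k+1}.
$$

A *grid curve* is built from a spline $q$ with at most $N-2$ pieces. Its knots are $2\tau_1$, $1-2\tau_1$ and some multiples of $\tau$. Its parameters equal the boundary data where prescribed, and have entries in $h\mathbb Z\cap[-N,N]$ otherwise. If $\ell\ge k$, we add the end correction of Amiri et al. at scale $\tau_1$,

$$
\sum_{p=k}^{\ell}\tau_1^p\big(\gamma_0^{(p)}-q^{(p)}(0)\big)\Psi_p(t/\tau_1),\tag{1}
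$$

and its counterpart at $t=1$. Here $\Psi_p$ is the $C^{k-1}$ function that equals $u^p/p!$ on $[0,1]$, has degree at most $2k-1$ on $[1,2]$, and vanishes afterwards.

A grid curve thus has at most $N$ pieces and all the boundary data. Our start $z_N$ is a cheapest grid curve feasible for $(\mathrm P^s)$. Consecutive pieces interact only through one jet, so $z_N$ is a shortest path between time–jet pairs (Appendix A2).

From $z_N$ we run the exact GlobMP step of Amiri et al., keeping the knots fixed:

$$
z^+=\operatorname{proj}_{\mathcal C(z)}\big(z-\eta\nabla E(z)\big),\qquad 0<\eta<2/\beta.\tag{2}
$$

Splines with the boundary data are identified here with their free control points, and $\beta$ is the Lipschitz constant of $\nabla E$. The convex set $\mathcal C(z)$ is obtained by linearizing at $z$ the squared distances in the obstacle and pair blocks. The other blocks are convex constraints and are kept exactly.

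## 3 Theory

We use the two assumptions of Amiri et al. Proofs are in Appendices A2 and A3.

**Assumption A (data).** We have $k\ge1$, and the $c_j$ and $\rho$ are continuous piecewise polynomials. Problem $(\mathrm P^0)$ is feasible, and the start and goal have positive clearance.

**Assumption B (boundary conditions).** $2(\ell+1)\ge k$.

Margins range over $[-s_{\max},s_{\max}]$, where $s_{\max}>0$ is smaller than all radii and than half the clearance of the start and goal. A margin $s<s_{\max}$ is *linearly stable* if, for some $c>0$,

$$
E^\star(s+\delta)\le E^\star(s)+c\,\delta<\infty\tag{3}
$$

for all small $\delta>0$. This is the condition under which Amiri et al. bound the excess cost of exactly feasible curves.

**Theorem 1 (global convergence at the optimal order).** *Under Assumptions A and B, let $\mu>0$, $s+\mu\le s_{\max}$ and $E^\star(s+\mu)\le U$. Run (2) on $(\mathrm P^s)$ from $z_N$.*

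**(i)** *The start $z_N$ is found, or shown not to exist, with $N^{O(nk^2d^2)}$ single-piece feasibility tests and arithmetic operations. All iterates are feasible at every instant, and their costs do not increase.*

**(ii)** *Let $r=2k(d+1)/(k+d+1)$. There is a constant $C$, depending only on $U$, $d$, $s_{\max}$ and the data, such that if $\delta_N:=CN^{-r}\le\mu$, then $z_N$ exists and the cost of every iterate lies in*

$$
[\,E^\star(s),\ E^\star(s+\delta_N)+\delta_N\,].
$$

**(iii)** *For each $c>0$, statement (ii) holds with $r=d+1$ and $C$ depending also on $c$, provided (3) holds at $\delta=\delta_N$. At a linearly stable margin the costs are therefore*

$$
E^\star(s)+O\big(N^{-(d+1)}\big).
$$

*Almost every margin for which $(\mathrm P^s)$ is feasible is linearly stable.*

The algorithm needs no knowledge of $U$, $c$ or $C$.

The proof has three steps. First, near a polynomial, the free space agrees to second order with a moving polyhedron. Second, a nearly cheapest curve in such a polyhedron can be approximated to order $d+1$. This estimate is uniform in the polyhedron, however thin or degenerate it is, which is why no constraint qualification enters. Third, rounding the approximation gives a feasible grid curve.

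**Corollary 2.** *Let $0<\mu\le s_{\max}$ and $\varepsilon>0$, and take $s=-\mu$, $U\ge E^\star(0)$ and $r,C$ from Theorem 1(ii). If $N\ge(C/\min\{\varepsilon,\mu\})^{1/r}$, every iterate has clearance at least $-\mu$ and cost at most $E^\star(0)+\varepsilon$. As $\mu\to0$, the costs tend to $E^\star(0)$, and subsequences of these curves converge uniformly to global minimizers of $(\mathrm P^0)$.*

In the minimum-snap case of the table, accuracy $\varepsilon=\mu$ needs $O(\varepsilon^{-7/40})$ pieces. At a linearly stable margin $O(\varepsilon^{-1/10})$ pieces suffice, with no violation. The earlier bound was $O(\varepsilon^{-1})$ in both cases.

The original method, with equal intervals and its own grid start, also converges faster than was known. In the next statement $(\mathrm P^s)$ may contain a speed limit $v_{\max}-\|\gamma'(t)\|\ge s$, provided $k\ge2$. Put $k'=k-1$ if it does, and $k'=k$ otherwise.

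**Theorem 3 (equal intervals).** *Under Assumptions A and B, let $\ell<k$, $\delta>0$, $E^\star(s+\delta)<\infty$ and*

$$
E^\star(s+\delta)-E^\star(s)<\delta^2N^{2k'-1}.\tag{4}
$$

*Run GlobMP on $N$ equal intervals from the cheapest feasible point of a sufficiently fine grid. Then all costs lie in $[E^\star(s),E^\star(s+\delta)+\delta]$. At a linearly stable margin they are $E^\star(s)+O(N^{-(2k'-1)})$.*

Without stability, (4) holds for $\delta=(1+\sqrt U)N^{-(k'-1/2)}$ whenever $E^\star(s+\delta)\le U$.

## 4 Lower bounds

The following bounds apply to all feasible splines with the boundary data, however they are computed.

**Proposition 4.** *For all $k,\ell,d$ as above, there are instances with $n=1$ that satisfy Assumption A, are linearly stable at $0$, and on which the excess cost over $E^\star(0)$ is at least a positive constant times*

**(a)** *$N^{-(d+1)}$, for $N$ pieces with arbitrary knots;*

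**(b)** *$N^{-(2k-1)}$, for $N$ equal intervals with $N$ odd;*

**(c)** *$N^{-1}$, for $N$ equal intervals when $\ell\ge k$.*

So Theorem 1(iii) is optimal, as is Theorem 3 without a speed limit. When $\ell\ge k$, no order above $1$ is possible without moving the knots. These results agree with the experiments of Amiri et al., who for $k\ge2$ found their bound tight at $\ell=k$ and loose at $\ell=k-1$.

## 5 Conclusion

At almost every feasible margin, splines with searched knots approach the global optimum at the full order of their degree. The result is theoretical. The constant $C$ comes from a compactness argument, and the exponent of the search is too large for direct use. We do not know whether order $d+1$ holds in Theorem 1(ii), or in the presence of a speed limit.

# Appendix

## A1 Addendum to Section 1: related work

**Global planning.** The margin family, the step (2), the correction (1) and the use of cost-decreasing interpolation come from Amiri et al. Kamm et al. (2026) characterize minimum-acceleration motion for two robots. Searching a lattice of positions and derivatives goes back to kinodynamic planning (Donald et al., 1993), and Deshpande and How (2026) give a recent finite-sample analysis of tree search. Our search applies that idea with variable knots.

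**Discretization.** Error estimates for convex obstacle problems on fixed meshes are classical (Falk, 1974). Theorem 3 is a nonconvex counterpart that uses the value function in place of a multiplier. Hager et al. (2016) prove local rates for collocation under control constraints. Our subdivision and counting follow adaptive approximation (Birman and Solomyak, 1967; DeVore, 1998). The choice of margin in the proof of Theorem 1(iii) is a form of Clarke's (1976) calmness.

**Contact times.** Finiteness of switchings is known for geodesics around an analytic obstacle (Albrecht and Berg, 1991) and for some complementarity systems (Shen and Pang, 2005). Boarotto and Sigalotti (2017) prove countability for generic time-optimal problems by extracting conditions at iterated accumulation points. The auxiliary Lemma 6 uses that strategy. Lemmas 7 and 8 follow the blow-up method of regularity theory, as in Evans (1986).

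## A2 Addendum to Section 2: search and descent

**Proof of Theorem 1(i).** Take as vertices the pairs of an allowed knot and an allowed jet. Take as edges the feasible pieces with allowed parameters, weighted by their cost. The only edges touching $0$ or $1$ span $[0,2\tau_1]$ or $[1-2\tau_1,1]$. They include the correction (1), which depends only on their own parameters.

Feasible grid curves are exactly the paths from time $0$ to time $1$ with at most $N-2$ edges. The number of candidate edges is at most

$$
(\tau^{-1}+3)^2(2N/h+1)^{n(d+1)}=N^{O(nk^2d^2)},
$$

and $N$ rounds of Bellman's recursion find a cheapest path. Each feasibility test asks whether some univariate polynomials are nonnegative on an interval. For rational data and margin, Sturm sequences decide this in polynomial time.

The descent argument is that of Amiri et al. and does not depend on the knots. A squared distance lies above its linearization, so $\mathcal C(z)$ consists of feasible splines, and it contains $z$. The projection inequality gives $\nabla E(z)\cdot(z^+-z)\le-\|z^+-z\|^2/\eta$. Hence

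$$
E(z^+)\le E(z)-(1/\eta-\beta/2)\|z^+-z\|^2.\qquad\square
$$

## A3 Addendum to Section 3: theory and proofs

### A3.1 Preliminaries

**Compactness.** By Assumption B, the only polynomial of degree below $k$ with zero boundary data is zero. So curves with the boundary data and cost at most $U$ are bounded in $H^k$ (Amiri et al., Appendix A3.2). A sequence of them has a subsequence converging weakly in $H^k$ and strongly in $C^{k-1}$. It follows that every feasible $(\mathrm P^s)$ has a minimizer, and that the nondecreasing function $E^\star$ is lower semicontinuous.

**Projection.** Write $E_I$ for the cost on an interval $I$. For $p\ge2k-1$, let $\Pi_I^p\gamma$ be the polynomial that shares the jet of $\gamma$ at the left end of $I$ and whose $k$th derivative is the $L^2(I)$ projection of $\gamma^{(k)}$ onto polynomials of degree at most $p-k$. Put

$$
e=\gamma-\Pi_I^p\gamma,\qquad \epsilon_p(I)=|I|^{k-1/2}\|e^{(k)}\|_{L^2(I)}.
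$$

Since $e^{(k)}$ is orthogonal to polynomials of degree below $k$, Taylor's formula shows that the jet of $e$ also vanishes at the right end. Projections on adjacent intervals therefore join in $C^{k-1}$. Taylor's formula, Cauchy–Schwarz and orthogonality give

$$
\|e\|_{L^\infty(I)}\le\epsilon_p(I)\le|I|^{k-1/2}E_I(\gamma)^{1/2},\qquad
E_I(\gamma-\sigma e)=E_I(\gamma)-(2\sigma-\sigma^2)E_I(e).\tag{5}
$$

Also, $\epsilon_p(I)$ is nondecreasing in $I$ and nonincreasing in $p$. From now on $D:=d+1$.

**Tubes.** An *$m$-tube* is a family of polyhedra $K(t)=\{x:A(t)x+b(t)\ge0\}$ with at most $m$ inequalities, whose coefficients are polynomials of degree at most $m$. A curve *lies in $K$* if $\gamma(t)\in K(t)$ for all $t$. A *data interval* is an interval whose interior contains no breakpoint of the $c_j$ or $\rho$ and no end time of a corridor.

**Lemma 5 (linearization).** *There are $m$ and $C_0$, depending only on $d$, $s_{\max}$ and the data, with the following property. Let $\gamma$ be feasible for $(\mathrm P^{s'})$. On a data interval $I$, let it be within $\omega$ of a polynomial $P$ of degree at most $D$. Then $\gamma$ lies in an $m$-tube $K$ on $I$ such that, for every $w$ in $K$ and $\sigma\in[0,1]$, the blocks imposed on $I$ satisfy*

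$$
\phi_j\big(\gamma+\sigma(w-\gamma),t\big)\ge s'-C_0\sigma\omega^2 .
$$

*Proof.* Write $\phi_j\ge s'$ as $g_j\ge0$, where $g_j$ is $\pm$(squared distance minus squared radius), or $\phi_j-s'$ for a wall. The radii, adjusted by the margin, are bounded away from zero. Hence $g_j\ge-\xi$ implies $\phi_j\ge s'-C\xi$ for $\xi\ge0$. The quadratic part $Q_j$ of $g_j$ satisfies $|Q_j(y)|\le2\|y\|^2$. Let

$$
K(t)=\big\{x\in P(t)+[-\omega,\omega]^n:\ g_j(P,t)+\nabla_xg_j(P,t)\cdot(x-P)\ge-2n\omega^2\ \text{ for all } j\big\}.
$$

Then $\gamma$ lies in $K$, and $g_j\ge-4n\omega^2$ on $K$. Finally,

$$
g_j(\gamma+\sigma(w-\gamma))=(1-\sigma)g_j(\gamma)+\sigma g_j(w)-\sigma(1-\sigma)Q_j(w-\gamma)\ge-12n\sigma\omega^2.\qquad\square
$$

### A3.2 Nearly cheapest curves in tubes

We begin with the problem that will arise as a limit of tubes. Let $V_j:\Omega\to\mathbb R^n$ and $\kappa_j:\Omega\to\mathbb R$ be finitely many rational functions without poles on an open interval $\Omega$. *Weights* are nonnegative numbers $\theta_j$ with sum one. Define

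$$
W(x,t)=\min\Big\{\kappa(t)\cdot\theta:\ \theta\text{ weights with }\sum_j\theta_jV_j(t)=x\Big\},
$$

with value $+\infty$ if no such weights exist. Minimizing weights are called *optimal*.

**Lemma 6 (the limit problem).** *Let $v\in H^k(\Omega)$ satisfy $W(v(t),t)<\infty$ for all $t$. Suppose that the distributions*

$$
\nu_j:=\kappa_j-W(v,t)+2(-1)^kv^{(2k)}\cdot(V_j-v)\tag{6}
$$

*are nonnegative. Then, outside a countable relatively closed subset of $\Omega$, $v$ is smooth and has smooth optimal weights.*

The product in (6) is that of $H^{-k}$ with $H^k$.

*Proof.* **Step 1: continuous weights.** Among the weights representing $v(t)$, let $\theta(t)$ make $(\kappa\cdot\theta,\theta_1,\theta_2,\dots)$ lexicographically least. Call an index set $F$ *good at $t$* if there is no $\xi$ with

$$
\sum\xi_j=0,\quad \sum\xi_jV_j(t)=0,\quad \xi_j\ge0\ (j\notin F),\quad (\kappa(t)\cdot\xi,\xi_1,\xi_2,\dots)<_{\rm lex}0.
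$$

Weights representing $v(t)$ equal $\theta(t)$ exactly when their support is good. Subsets of good sets are good. The points $V_j$ indexed by a good set are affinely independent, since for an affine dependence $\xi$ one of $\pm\xi$ would qualify above.

Goodness and the dimension of $\operatorname{span}\{V_j-V_1\}$ are semialgebraic in $t$. After deleting finitely many times and passing to a remaining interval, we may assume that neither depends on $t$.

If $t_i\to t$, any limit point of $\theta(t_i)$ represents $v(t)$ and has good support, so it equals $\theta(t)$. Thus $\theta$ is continuous.

**Step 2: complementarity.** Each $\nu_j$ is a locally finite measure. Let $Y(t)$ be the orthogonal projection onto $\operatorname{span}\{V_j-V_1\}$, which is smooth in $t$. The differences $\nu_j-\nu_1$ show that $Yv^{(2k)}$ is a measure. Differentiating $(\mathrm{Id}-Y)(v-V_1)=0$ a total of $2k$ times expresses $(\mathrm{Id}-Y)v^{(2k)}$ through lower derivatives of $v$.

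So $v$ solves a linear system of order $2k$ with smooth coefficients, identity leading coefficient and a measure on the right. By variation of constants, $v\in C^{2k-2}$ and $v^{(2k-1)}$ has locally bounded variation. Now (6) is an identity of measures, and it gives $\sum\theta_j\nu_j=0$. Hence

$$
\theta_j\nu_j=0\quad\text{for every } j.\tag{7}
$$

**Step 3: arcs.** Fix a nonempty good set $F$, relabelled so that $1\in F$. Let $T_F=\{t:\operatorname{supp}\theta(t)=F\}$. Let $O\supset T_F$ be the open set on which $\theta_j>0$ for all $j\in F$. Put

$$
R_j[u]=\kappa_j-\kappa_1+2(-1)^ku^{(2k)}\cdot(V_j-V_1).
$$

On $O$, (7) gives $R_j[v]=\nu_j$ for all $j$, and $\nu_j=0$ for $j\in F$.

Let $X(t)$ have the columns $V_j-V_1$, $j\in F\setminus\{1\}$. An *arc* is a curve $u=V_1+Xy$ with $R_j[u]=0$ for $j\in F$. This is a linear system of order $2k$ for $y$, with analytic coefficients and invertible leading coefficient $\pm2X^\top X$. So arcs are analytic, and the derivatives of $y$ of order below $2k$ at one time can be chosen freely. (If $F=\{1\}$, the only arc is $V_1$.) For every arc $u$,

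$$
X^\top(v-u)^{(2k)}=0\quad\text{on } O.\tag{8}
$$

In the interior of $T_F$, $v$ is locally an arc and $\theta$ is smooth. Let $\Sigma$ be the relatively closed set of times interior to no $T_F$. It remains to prove that $\Sigma$ is countable.

Suppose instead that $\Sigma\cap T_F$ is uncountable for some $F$. Remove from it the countably many jumps of $v^{(2k-1)}$, and then the countably many points isolated from the right. Call the remaining uncountable set $S$.

Let $b\in S$. The component of $v-V_1$ orthogonal to the range of $X$ vanishes on $T_F$, which accumulates at $b$. By Taylor's formula, its derivatives through order $2k-1$ vanish at $b$. So some arc $u_b$ agrees with $v$ at $b$ through order $2k-1$.

**Step 4: $R_j[u_b](b)\ge0$ for all $j$ and all $b\in S$.** Suppose that $R_j[u_b](b)<0$. Let $w=v-u_b$, and let $\zeta$ be the component of $V_j-V_1$ orthogonal to the range of $X$. By (8),

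$$
2(-1)^k\zeta\cdot w^{(2k)}=\nu_j-R_j[u_b],
$$

which exceeds a positive constant near $b$. The difference $(\zeta\cdot w)^{(2k)}-\zeta\cdot w^{(2k)}$ involves only derivatives of $w$ of order below $2k$, and so it tends to zero at $b$.

Thus $(-1)^k(\zeta\cdot w)^{(2k-2)}$ is strictly convex near $b$. By Rolle's theorem, $\zeta\cdot w$ has at most $2k$ zeros there. But it vanishes on $T_F$, a contradiction.

**Step 5: comparison of two arcs.** Choose $a\in S$ that is a limit from the right of points $b\in S$. Take such a $b$ close to $a$, with $[a,b]\subset O$. Constants below do not depend on $b$. Put

$$
w=v-u_a,\qquad u_b-u_a=X\tilde y,\qquad \Delta=\|w\|_{L^1(a,b)}.
$$

Through order $2k-1$, $w$ vanishes at $a$ and agrees with $X\tilde y$ at $b$.

For $0\le p<2k$ and a unit vector $\xi$, let $\psi=(t-b)^{2k-1-p}X\xi$. By (8) and integration by parts,

$$
0=\int_a^bw^{(2k)}\cdot\psi=\sum_{i=0}^{p}(-1)^{i+1}w^{(i)}(b)\cdot\psi^{(2k-1-i)}(b)+\int_a^bw\cdot\psi^{(2k)}.
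$$

The sum equals $\pm(2k-1-p)!\,\xi^\top X^\top X\tilde y^{(p)}(b)$ plus terms in lower derivatives of $\tilde y$ at $b$. Induction gives $\|\tilde y^{(p)}(b)\|\le C\Delta$ for $p<2k$. The equation $X^\top(X\tilde y)^{(2k)}=0$ extends this to $p=2k$. With Step 4, we obtain

$$
\|w^{(p)}(b)\|\le C\Delta\quad(p<2k),\qquad R_j[u_a](b)\ge-C\Delta.\tag{9}
$$

The analytic function $R_j[u_a]$ is nonnegative at $a$ and monotone on $[a,b]$ when $b$ is close to $a$. Hence $R_j[u_a]\ge-C\Delta$ throughout $[a,b]$.

Write $u_a=\sum\vartheta_jV_j$ with $\sum\vartheta_j=1$ and $\vartheta$ supported in $F$. The support of $\theta(t)$ contains $F$ and indexes affinely independent points. There are finitely many such supports, so $\|\theta-\vartheta\|\le C\|w\|$ on $[a,b]$. By (7),

$$
2(-1)^kw^{(2k)}\cdot w=\sum_j(\theta_j-\vartheta_j)\big(\nu_j-R_j[u_a]\big)=-\sum_{j\notin F}\theta_jR_j[u_a]\le C\Delta\|w\|.
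$$

Integrate over $[a,b]$, by parts $k$ times, and bound the boundary terms by (9). Since the jet of $w$ vanishes at $a$,

$$
\|w^{(k)}\|_{L^2(a,b)}^2\le C\Delta^2\le C(b-a)^{2k+1}\|w^{(k)}\|^2_{L^2(a,b)}.
$$

For $b$ close to $a$ this forces $w=0$, hence $\theta=\vartheta$ and $[a,b]\subset T_F$. But $(a,b)$ contains points of $\Sigma$, a contradiction. $\square$

Let $H_0^k$ denote the curves on $[0,1]$ with zero end jets. The next lemma puts no bound on the sizes of the polynomial coefficients.

**Lemma 7 (compactness).** *Fix $m$. Let $K_i\subset[-1,1]^n$ be $m$-tubes on $[0,1]$, and let $f_i$ be vector polynomials of degree at most $m$. Let $v_i\in H_0^k$ lie in $K_i$, with $E(v_i)\le1$. Suppose that $v_i$ minimizes $E(w)+\int f_i\cdot w$ to within $1/i$ among the curves of $H^k_0$ in $K_i$.*

*Then there are a subsequence, a curve $v$ and a countable compact set $Z$ such that, on every compact interval disjoint from $Z$, $v$ is smooth and $v_i^{(k)}\to v^{(k)}$ in $L^2$.*

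*Proof.* We pass to subsequences without comment. Let $v_i\to v$ weakly in $H^k$ and strongly in $C^{k-1}$.

**Step 1: limits of vertices.** By Cramer's rule, every vertex of $K_i(t)$ is the value of one of boundedly many rational functions $V_{ij}$ of bounded degree. The signs of boundedly many nonzero polynomials of bounded degree decide which of these values are defined and lie in $K_i(t)$, and which of them minimizes $f_i(t)\cdot x$.

We may assume that the roots of these polynomials in $[0,1]$ converge. Delete the limits, together with $0$ and $1$, and consider a remaining interval. After relabelling, on each of its compact subsets and for large $i$,

$$
K_i(t)=\operatorname{conv}_j\{V_{ij}(t)\},\qquad \kappa_{ij}:=f_i\cdot(V_{ij}-V_{i1})\ge0,
$$

with $j$ in a fixed finite set.

A sequence of scalar rational functions of bounded degree can be written as $\lambda_iP_i/Q_i$, where $P_i,Q_i$ are convergent polynomials of unit norm and $\lambda_i$ converges in $[0,\infty]$. Away from the zeros of the limit polynomials, the sequence either converges locally with all derivatives to a rational function, or tends to infinity in modulus.

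Delete these finitely many zeros too, and let $\Omega$ be a remaining interval. The vertices are bounded, so $V_{ij}\to V_j$ on $\Omega$. Each $\kappa_{ij}$ tends to a rational function $\kappa_j$ or to $+\infty$. Define $W$ using only the indices with a finite limit; these include $j=1$.

Put $G_i=f_i\cdot(v_i-V_{i1})\ge0$. At a fixed time, weights representing $v_i(t)$ give $G_i(t)=\sum_j\theta_{ij}\kappa_{ij}(t)$. Passing to a limit of these weights yields

$$
\liminf_iG_i(t)\ge W(v(t),t).\tag{10}
$$

**Step 2: the limit inequality.** Let $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Let $\vartheta$ be smooth weights on the retained indices, defined near $\operatorname{supp}\chi$. Put

$$
\varphi_i=\chi\Big(\sum\vartheta_jV_{ij}-v_i\Big),\qquad \varphi=\chi\Big(\sum\vartheta_jV_j-v\Big).
$$

The $\varphi_i$ are bounded in $H^k_0$, and $v_i+i^{-1/2}\varphi_i$ lies in $K_i$ by convexity. Comparing this curve with $v_i$ gives

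$$
\int\chi G_i\le\int\chi\sum\vartheta_j\kappa_{ij}+2\int v_i^{(k)}\cdot\varphi_i^{(k)}+O(i^{-1/2}).
$$

By Leibniz's rule, $\varphi_i^{(k)}=\varphi^{(k)}-\chi(v_i-v)^{(k)}+o(1)$ in $L^2$. Weak convergence, (10) and Fatou's lemma now give

$$
\int\chi W(v,t)+2\limsup_i\int\chi\|(v_i-v)^{(k)}\|^2\le\int\chi\,\kappa\cdot\vartheta+2\int v^{(k)}\cdot\varphi^{(k)}.\tag{11}
$$

**Step 3: strong convergence.** First let $\vartheta$ put all weight on one index $j$. Then (11) shows that $W(v(t),t)$ is finite almost everywhere, hence everywhere by continuity of $v$ and the $V_j$. It also shows that the distribution (6) is nonnegative.

By Lemma 6, $v$ has smooth optimal weights outside a countable relatively closed set. Take $\chi$ supported outside this set and use these weights as $\vartheta$. Then $\varphi=0$ and $\kappa\cdot\vartheta=W(v,t)$, so the limit superior in (11) is zero. Let $Z$ consist of the deleted times and the exceptional sets of the finitely many intervals $\Omega$. $\square$

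Fix $m$ as in Lemma 5. Say that $\gamma$ is *$\lambda$-optimal on $I$* if it lies in an $m$-tube on $I$ in which every $H^k$ curve $w$ with the same end jets satisfies

$$
E_I(w)\ge E_I(\gamma)-\lambda|I|^{1-2k}\epsilon_D(I)^2.
$$

**Lemma 8 (splitting).** *There is an integer $L=L(n,k,d,m)$ such that, if $\gamma$ is $1/L$-optimal on $I$, then $I$ can be cut into at most $L$ intervals $J$ with*

$$
\sum_J\epsilon_D(J)^{1/D}\le\tfrac12\,\epsilon_D(I)^{1/D}.
$$

*Proof.* Otherwise there is a counterexample for each $L=i$, and it has $\epsilon:=\epsilon_D(I)>0$. The statement is invariant under affine changes of time, so take $I=[0,1]$.

Put $P=\Pi^D_I\gamma$ and $v_i=(\gamma-P)/\epsilon$. Then $v_i\in H_0^k$, $E(v_i)=1$ and $\|v_i\|_\infty\le1$. For $w\in H_0^k$,

$$
E(P+\epsilon w)=E(P)+\epsilon^2\Big(E(w)+\int f_i\cdot w\Big),\qquad f_i=2(-1)^kP^{(2k)}/\epsilon.
$$

So Lemma 7 applies, with $m+2n+D$ in place of $m$, to the tubes $\{x\in[-1,1]^n:P+\epsilon x\in K\}$, where $K$ is the tube of the counterexample. The errors of $v_i$ are those of $\gamma$ divided by $\epsilon$.

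Cover the countable compact set $Z$ by finitely many open intervals with $\sum|J|^{(k-1/2)/D}\le\frac14$. The exponent is below one, so merging overlapping intervals preserves this bound. By (5), their intersections with $[0,1]$ contribute at most $\frac14$ to $\sum\epsilon_D(J)^{1/D}$ for every $v_i$.

The rest of $[0,1]$ is a finite union of compact intervals on which $v$ is smooth. There, Taylor's formula gives $\epsilon_D(J)\le C|J|^{D+1}$ for $v$. Cut these intervals so finely that $\sum C^{1/D}|J|^{1+1/D}\le\frac18$. By strong convergence, they contribute at most $\frac14$ for $v_i$ when $i$ is large.

One fixed finite partition thus works for all large $i$ in the subsequence, a contradiction. $\square$

**Proposition 9 (approximation at full order).** *Let $\gamma$ be $1/L$-optimal on every subinterval of $I$. For each $\delta>0$, $I$ can be cut into at most*

$$
1+C\big(\epsilon_d(I)/\delta\big)^{1/(d+1)}
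$$

*intervals on which $\epsilon_d\le\delta$, where $C=C(n,k,d,m)$.*

*Proof.* Apply Lemma 8 recursively to every interval with $\epsilon_D>\delta/2$. The sum of $\epsilon_D^{1/D}$ at least halves from one generation to the next. The resulting tree is therefore finite, and

$$
\sum_{\text{nodes }J}\epsilon_D(J)^{1/D}\le2\epsilon_d(I)^{1/D}.\tag{12}
$$

In particular, it has at most $1+2L(2\epsilon_d(I)/\delta)^{1/D}$ leaves.

It remains to lower the degree from $D$ to $d$. Let $\alpha_J$ be the constant vector $(\Pi^D_J\gamma)^{(D)}$, and let $\hat J$ denote the parent of $J$. On $J$, the polynomial $(\Pi_J^D\gamma-\Pi^D_{\hat J}\gamma)^{(k)}$ is the $L^2$ projection of $(\gamma-\Pi^D_{\hat J}\gamma)^{(k)}$. Equivalence of norms on polynomials and scaling give

$$
|J|^D\|\alpha_J-\alpha_{\hat J}\|\le C\epsilon_D(\hat J).
$$

Comparing $\Pi_I^D\gamma$ with $\Pi^d_I\gamma$ gives $|I|^D\|\alpha_I\|\le C\epsilon_d(I)$ in the same way. The leaves below a node $J$ have total length $|J|$, and $x^{1/D}$ is subadditive. So, by (12),

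$$
\sum_{\text{leaves}}|J|\,\|\alpha_J\|^{1/D}\le|I|\,\|\alpha_I\|^{1/D}+\sum_{J\ne I}|J|\,\|\alpha_J-\alpha_{\hat J}\|^{1/D}\le C\epsilon_d(I)^{1/D}.
$$

Let $J'$ be a subinterval of a leaf $J$, with left end $t'$. Subtracting $\alpha_J(t-t')^D/D!$ from $\Pi_J^D\gamma$ shows that

$$
\epsilon_d(J')\le\delta/2+\|\alpha_J\|\,|J'|^D.
$$

It therefore suffices to cut each leaf into at most $1+|J|(2\|\alpha_J\|/\delta)^{1/D}$ equal parts. Summing over the leaves proves the bound. $\square$

### A3.3 Proof of Theorem 1

We may assume $U\ge1$. Constants may depend on $U$, $d$, $s_{\max}$ and the data.

**Lemma 10 (rounding).** *There is $N_0$ with the following property. Let $\gamma$ be feasible for $(\mathrm P^{s+\delta/2})$ with cost at most $U$, and let $[0,1]$ be cut into $N'$ intervals with $\epsilon_d\le\delta/4$. If $N\ge\max\{N_0,2N'+3\}$ and $\delta\ge N^{-(d+1)}$, then some grid curve is feasible for $(\mathrm P^s)$ and costs at most $E(\gamma)+\delta$.*

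*Proof.* Note that $\tau^{1/2}\le\delta/N$. Replace each knot by its neighbours below and above in $\tau\mathbb Z$. Each new interval lies in an old one or has length $\tau$. By (5), it has $\epsilon_d\le\delta/4$ when $N_0$ is large.

Let $q$ equal $\Pi^d_J\gamma$ on each new interval $J$. Then $E(q)\le E(\gamma)$ and $\|q-\gamma\|_\infty\le\delta/4$. Inserting the knots $2\tau_1$ and $1-2\tau_1$ leaves at most $N-2$ pieces. Since $q$ is bounded in $C^{k-1}$, its parameters are bounded by a constant. Round the unprescribed ones to $h\mathbb Z$ and, if $\ell\ge k$, apply (1). This gives a grid curve $\hat q$.

The correction is affine in the parameters, so we estimate the two changes separately.

- *Correction of $q$.* On $[0,\tau]$, $q$ is a single bounded polynomial, so $\|q^{(p)}(0)\|\le C\tau^{-p}$. The correction (1) then has size at most $C(\tau_1/\tau)^k$. Its $k$th derivative has $L^2$ norm at most $C\tau^{-k}\tau_1^{1/2}=C\tau^{1/2}$. The same holds at $t=1$.
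- *Rounding.* This changes the coefficients of each piece in its local variable, and those of (1), by at most $Ch$. All pieces have length at least $\tau_1$, so $k$th derivatives change by at most $Ch\tau_1^{-k}=C\tau_1$.

Therefore

$$
\|\hat q-q\|_\infty+\|(\hat q-q)^{(k)}\|_{L^2}\le C\tau^{1/2}\le C\delta/N.
$$

For large $N_0$, this gives $E(\hat q)\le E(\gamma)+\delta$ and $\|\hat q-\gamma\|_\infty\le\delta/2$. Every block is $1$-Lipschitz in the position, so $\hat q$ is feasible. $\square$

We will show that for $0<\delta\le\mu$ there is a curve as in Lemma 10 with

$$
E(\gamma)\le E^\star(s+\delta),\qquad N'\le C'\delta^{-1/r}.\tag{13}
$$

This proves the stated cost bounds. Indeed, take $\delta=CN^{-r}$ with $C\ge1$ large. Then $N'\le N/4$, and $\delta\le2s_{\max}$ forces $N\ge\max\{N_0,6\}$. Also $\delta\ge N^{-(d+1)}$, since $r\le d+1$. Lemma 10 bounds the cost of $z_N$, and part (i) bounds all later costs from above and below.

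**Proof of (13) for part (ii).** Let $\gamma_*$ minimize $(\mathrm P^{s+\delta})$. Put

$$
\omega=\big(\delta/(2C_0)\big)^{1/2},\qquad M=\big\lceil(\sqrt U/\omega)^{1/k}\big\rceil.
$$

Cut $[0,1]$ into at most $2M+C$ data intervals, each of length at most $1/M$ and cost at most $U/M$. By (5), on each such $I$ the curve $\gamma_*$ is within $\omega$ of $\Pi^d_I\gamma_*$.

On each $I$, replace $\gamma_*$ by a cheapest curve with the same end jets in the tube of Lemma 5. Such a curve exists because these curves form a nonempty closed convex set. Call the result $\gamma$.

By Lemma 5 with $\sigma=1$, $\gamma$ is feasible for $(\mathrm P^{s+\delta/2})$. Its cost has not increased on any $I$, so $\epsilon_d(I)\le\omega$. It is $0$-optimal on every subinterval of each $I$. Proposition 9 gives

$$
N'\le(2M+C)\Big(1+C(4\omega/\delta)^{1/(d+1)}\Big)\le C'\delta^{-\frac1{2k}-\frac1{2(d+1)}}=C'\delta^{-1/r}.
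$$

**Proof of (13) for part (iii).** Assume (3) at $\delta$. By lower semicontinuity, $x\mapsto E^\star(x)-2cx$ has a minimizer $s'$ on $[s,s+\delta]$. Then

$$
E^\star(s)-2cs'\le E^\star(s')-2cs'\le E^\star(s)+c\delta-2c(s+\delta),
$$

so $s'\ge s+\delta/2$. Let $\gamma$ minimize $(\mathrm P^{s'})$.

On any data interval $I$, apply Lemma 5 with $P=\Pi_I^D\gamma$ and $\omega=\epsilon_D(I)$. Let $w$ lie in the tube and have the end jets of $\gamma$, and extend it by $\gamma$ outside $I$. For small $\sigma>0$, the curve $\gamma+\sigma(w-\gamma)$ is feasible at the margin $s'-C_0\sigma\omega^2\ge s$. The choice of $s'$ and the convexity of $E$ give

$$
E(\gamma)-2cC_0\sigma\omega^2\le E\big(\gamma+\sigma(w-\gamma)\big)\le E(\gamma)+\sigma\big(E_I(w)-E_I(\gamma)\big).
$$

Thus $E_I(w)\ge E_I(\gamma)-2cC_0\epsilon_D(I)^2$. So $\gamma$ is $1/L$-optimal on every data interval with $2cC_0|I|^{2k-1}\le1/L$.

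Cut $[0,1]$ into such intervals; their number can be taken independent of $\delta$. Each has $\epsilon_d(I)\le\sqrt U$, so Proposition 9 gives $N'\le C'\delta^{-1/(d+1)}$.

Finally, the feasible margins form an interval on which $E^\star$ is finite and monotone. By Lebesgue's theorem it has a finite derivative almost everywhere there, and each interior point with a finite derivative is linearly stable. $\square$

### A3.4 Proofs of Corollary 2 and Theorem 3

**Proof of Corollary 2.** We have $\delta_N\le\min\{\varepsilon,\mu\}$. By Theorem 1(ii) and monotonicity, the costs lie in $[E^\star(-\mu),E^\star(0)+\delta_N]$. Lower semicontinuity gives $E^\star(-\mu)\to E^\star(0)$. By Appendix A3.1, subsequences of the curves converge uniformly, and their limits are feasible for $(\mathrm P^0)$ with cost at most $E^\star(0)$. $\square$

**Proof of Theorem 3.** Let $\gamma$ minimize $(\mathrm P^{s+\delta})$. Let $q$ equal $\Pi_I^d\gamma$ on the $N$ equal intervals, and put $e=\gamma-q$. Let $A=\|e\|_\infty$, or $A=\max\{\|e\|_\infty,\|e'\|_\infty\}$ if there is a speed limit. Taylor's formula on each interval gives

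$$
E(e)\ge A^2N^{2k'-1}.
$$

Suppose that $A\ge\delta$, and put $\sigma=\delta/A\le1$. Then $\gamma-\sigma e$ is feasible for $(\mathrm P^s)$. By (5),

$$
E^\star(s+\delta)-E^\star(s)\ge(2\sigma-\sigma^2)E(e)\ge\sigma A^2N^{2k'-1}\ge\delta^2N^{2k'-1},
$$

contrary to (4).

Hence $A<\delta$, so $q$ satisfies every constraint of $(\mathrm P^s)$ strictly. It has the boundary data because $\ell<k$, and it costs at most $E^\star(s+\delta)$. Every sufficiently fine grid thus contains a feasible point of cost at most $E^\star(s+\delta)+\delta$. The descent argument of Appendix A2 applies, with the convex speed limit kept exactly. At a linearly stable margin, take $\delta=2cN^{-(2k'-1)}$ for large $N$. $\square$

## A4 Addendum to Section 4: lower bounds

**Proof of Proposition 4.** For (a) and (b), take zero boundary data and a finite measure $\nu\ge0$ on $I_0=[\frac13,\frac23]$. Let $\gamma_*$ minimize $E(\gamma)-\int\gamma\,d\nu$ under the boundary conditions of $(\mathrm P^0)$ alone. Then $2(-1)^k\gamma_*^{(2k)}=\nu$, and every $q$ with these boundary conditions satisfies

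$$
E(q)-E(\gamma_*)=E(q-\gamma_*)+\int(q-\gamma_*)\,d\nu.\tag{14}
$$

For the measures chosen below, $\gamma_*$ is piecewise polynomial. Impose only the steering block, with

$$
\bar r=1,\qquad \rho(t)=\gamma_*(t)+1-\operatorname{dist}(t,I_0).
$$

The clearance of $\gamma_*$ is $\operatorname{dist}(t,I_0)$, so Assumption A holds. Every feasible curve has $q\ge\gamma_*$ on $I_0$. Both terms on the right of (14) are then nonnegative, and $\gamma_*$ is optimal.

Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $[\frac14,\frac34]$ and vanishes near $0$ and $1$. For $\delta\le\frac1{12}$, the curve $\gamma_*+\delta\chi$ has clearance at least $\delta$ and cost $E(\gamma_*)+O(\delta)$. So the margin $0$ is linearly stable. Below, $c_1,c_2>0$ do not depend on $N$.

(a) Take $d\nu=t^{d+1-2k}\,dt$ on $I_0$, where $\gamma_*$ then has degree exactly $d+1$. By scaling, $\int_J|q-\gamma_*|\,d\nu\ge c_1|J|^{d+2}$ whenever $q$ is one polynomial of degree at most $d$ on $J\subset I_0$. At most $N$ such intervals partition $I_0$. By (14) and convexity, the excess cost is at least $c_2N^{-(d+1)}$.

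(b) Let $\nu$ be a unit mass at $\frac12$. Then $\gamma_*^{(k)}$ is a polynomial of degree below $k$ plus a nonzero multiple of $(t-\frac12)^{k-1}\mathbf 1_{t>1/2}$. For odd $N$, one piece is centred at $\frac12$. By scaling, the squared $L^2$ distance on that piece from $\gamma_*^{(k)}$ to polynomials of degree at most $d-k$ is $c_1N^{-(2k-1)}$. This bounds the first term on the right of (14) from below.

(c) Take no blocks, and zero boundary data except $\gamma_0^{(k)}=1$. Then $E^\star\equiv0$. On the first piece, $q^{(k)}$ is a polynomial of bounded degree with $q^{(k)}(0)=1$. Hence $E(q)\ge c_1/N$. $\square$
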